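\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\allowdisplaybreaks

\begin{document}
\title{Volume Growth Determines the Optimal Rate of Decentralized Convex Learning, with Differentially Private Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Devices that cannot pool their data can still learn together by exchanging messages with their neighbors. We determine how accurate they can become in a given number of rounds. Suppose that each of $M$ nodes holds $m$ i.i.d. samples, the loss is convex and Lipschitz, and every node has about $V(\rho)$ nodes at distance less than $\rho$. In high dimension, the minimax excess risk after $T$ rounds, over all protocols with polynomial communication, is
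\[
\max_{1\le\rho\le T}\ \frac{\rho}{T\sqrt{m\,V(\rho)}}
\]
up to logarithmic factors. Consequently, a two-dimensional grid learns as fast as a fully connected network: both reach the accuracy of the pooled data in $\widetilde\Theta(\sqrt M)$ rounds. The upper bound comes from an accelerated method that consults nodes without replacement at all distance scales. It can be made differentially private without a trusted party, at the price of an additive term. For smooth losses, a one-pass variant attains the optimal private rate on the grid in a number of rounds nearly equal to its diameter. The lower bound allows arbitrary local computation, and it also covers private protocols with unbounded messages.
\end{abstract}

\section{Introduction}
\noindent In a sensor network or a network of medical devices, every node collects data and talks to a few neighbors. The records are often too large or too sensitive to be forwarded. Jin, He and Dai \cite{jin} proposed a decentralized differentially private method for this situation. Each node goes through its samples without replacement, and a learned controller decides whether it works locally or pays the latency and the noise of a global update. Behind this design lies a basic question: how often, and over what distances, must the nodes communicate in order to learn as well as if their data were pooled?

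The classical answers involve the spectral gap or the diameter of the network \cite{duchi,scaman}. For arbitrary local objectives, the number of rounds is the \emph{product} of such a network parameter and an optimization complexity, and this is optimal for black-box methods \cite{scaman}. Samples from a common distribution are easier. With a central coordinator, variance reduction turns large local datasets into fewer rounds \cite{lee,shamir}. On general networks, the spectral gap is known to be pessimistic \cite{richards,vogels}, and methods that collect a minibatch within a well-chosen radius have been analyzed for stochastic gradient oracles \cite{tyurin}. To our knowledge, however, the best possible accuracy on a given network has not been determined. Consider a square grid of $M$ nodes and a Lipschitz loss. Passing an SGD iterate from node to node reaches the pooled accuracy in $M$ rounds. Smoothing the loss and running the method of \cite{lee} takes about $\sqrt M$ global aggregations of $\sqrt M$ rounds each, which is no better.

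Under differential privacy without a trusted party, the optimal risk for unlimited rounds was found in \cite{lowy}, and the number of rounds needed with a server was reduced in \cite{gao}. The round lower bounds of \cite{arjevani,lee,scaman} restrict the form of the algorithm, except for a one-round bound in \cite{arjevani}. Unrestricted bounds for many rounds were asked for in \cite{arjevani} and, under privacy, in \cite{dagan,gao}.

In this work, we show that the answer is governed by the growth of the balls of the network. The reason is a square law. An accelerated method needs, once every $h$ steps, a correction computed by only $h^2$ new nodes. If a ball of radius $h$ contains that many nodes, the delay of the correction is absorbed by the $h$ steps that it serves. Quadratic growth is therefore as good as full connectivity. We prove a matching lower bound at every scale, and we give private versions of the method.

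Section~\ref{sec:pre} collects the tools, and Section~\ref{sec:prob} defines the model. The algorithm and its guarantees appear in Section~\ref{sec:alg}, and the lower bound in Section~\ref{sec:low}. Section~\ref{sec:ex} works out specific networks, and Section~\ref{sec:con} lists what remains open. The proofs are in the appendices.

\section{Preliminaries and Notations}\label{sec:pre}
\subsection{Convex Learning and Local Envelopes}
\noindent Let $\W\subset\mathbb R^d$ be closed and convex with diameter at most $R$, and let $\Pi$ be the projection onto $\W$. For each sample $z$, the loss $f(\cdot,z)$ is convex and $L$-Lipschitz on $\W$. It is $\mu$-smooth if its gradient is $\mu$-Lipschitz, which we assume only in Theorem~\ref{thm:smooth}. For a distribution $\D$, put $F(w)=\E_{z\sim\D}f(w,z)$. The excess risk of a random $\hat w\in\W$ is $\E F(\hat w)-\min_\W F$. All constants are universal, and a tilde hides logarithmic factors.

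Let $F_S$ be the average loss on a dataset $S$ of $m$ samples. For $\lambda>0$ and $w\in\mathbb R^d$, define
\[
G^\lambda_S(w)=\min_{u\in\W}\Big\{F_S(u)+\frac{\|u-w\|^2}{2\lambda}\Big\},\qquad G^\lambda(w)=\E_{S\sim\D^m}G^\lambda_S(w),
\]
and let $u_S(w)$ be the minimizer. We omit $\lambda$ when it is fixed. The Moreau envelope $G_S$ is convex and $(1/\lambda)$-smooth, with $\nabla G_S(w)=(w-u_S(w))/\lambda$. Write $D(x,y)=G(x)-G(y)-\langle\nabla G(y),x-y\rangle$, which is nonnegative and convex in $x$. The next lemma combines standard facts about smoothness and stability \cite{nesterov,sss,wang}.

\begin{Lemma}\label{lem:env}
(a) Replacing one sample changes $\nabla G_S(w)$ by at most $2L/m$, and $\E_S\|\nabla G_S(w)-\nabla G(w)\|^2\le 2L^2/m$. For $w\in\W$, $\|\nabla G_S(w)\|\le L$.

(b) For all $u\in\W$, $\ \E_SF(u_S(w))-2\lambda L^2/m\le G(w)\le F(u)+\|u-w\|^2/(2\lambda)$.

(c) $\E_S\|\nabla G_S(x)-\nabla G_S(y)\|^2\le (2/\lambda)D(x,y)$.
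\end{Lemma}
\begin{proof}See Appendix~\ref{app:env}.\end{proof}

\subsection{Differential Privacy}
\begin{Definition}
A randomized map $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal A(S)\in E]\le e^\epsilon\Pr[\mathcal A(S')\in E]+\delta$ for all events $E$ and all $S,S'$ that differ in one sample.
\end{Definition}
We take $\epsilon\in(0,1)$ and use three known facts. First, a query of $\ell_2$-sensitivity $\Delta$ becomes private when Gaussian noise of variance $2\Delta^2\ln(2/\delta)/\epsilon^2$ is added to each coordinate \cite{dr}. Second, if each sample affects at most $k$ predetermined queries in an adaptive sequence, it suffices to multiply that variance by $k$ \cite{drs}. Third, for datasets differing in $c$ samples, the defining inequality holds with parameters $(c\epsilon,ce^{c\epsilon}\delta)$ \cite{dr}.

\section{Problem Formulation}\label{sec:prob}
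\noindent The network is a known connected graph on $M\ge2$ nodes. Each node holds $m$ samples, and all $n=Mm$ samples are i.i.d. from an unknown $\D$. In each of $T\ge2$ rounds, every node may send messages to its neighbors. These are arbitrary functions of its data, its own random coins and the messages received in earlier rounds. At the end each node outputs a model in $\W$. Our upper bounds hold at all nodes, and our lower bound holds at any prescribed node.

Some constraint must prevent the nodes from forwarding their data. We consider two.
\begin{itemize}
\item A protocol is \emph{$B$-bit} if, for each node, the list of everything that it sends ranges over a fixed set of size at most $2^B$.
\item A protocol is \emph{$(\epsilon,\delta)$-private} if, for each node and every behavior of the other nodes, this list is an $(\epsilon,\delta)$-differentially private function of the node's dataset. Thus no other node is trusted, as in \cite{jin,lowy,gao}.
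\end{itemize}

For $\rho>0$, let $V(\rho)$ and $V^+(\rho)$ be the minimum and the maximum, over nodes $u$, of the number of nodes at distance less than $\rho$ from $u$. In particular $V(1)=V^+(1)=1$. With $\rho$ ranging over integers, define
\begin{equation}\label{eq:phi}
\Phi=\max_{1\le\rho\le T}\frac{\rho}{T\sqrt{V(\rho)}},\qquad
\Psi=\max_{2\le\rho\le T}\sqrt{\frac{\rho}{T\,V(\rho)}}.
\end{equation}
Define $\Phi^+$ like $\Phi$, with $V^+$ in place of $V$. Taking $\rho=1$ and $\rho=T$ shows that $\Phi\ge\Phi^+\ge\max\{1/T,1/\sqrt M\}$. Finally, put
\[
\ell=\lceil\log_2n\rceil+1,\qquad \zeta=\frac{\sqrt{d\ln(2/\delta)}}{\epsilon m}.
\]
The private upper bounds assume $0<\delta\le n^{-2}$, and their privacy guarantee also covers the output models.

\section{Multiscale Without-Replacement Accelerated SGD}\label{sec:alg}
\noindent A token carries the state of the algorithm through the network and consults batches of nodes that have not been used before. An epoch has $K=10^J$ steps. Let $h_j=10^j$, and call $\{ah_j+1,\dots,(a+1)h_j\}$, $a\in\mathbb Z$, a \emph{$j$-block}. For $0\le j\le J$, each $j$-block of the epoch needs its own batch of $b_j$ nodes near the token.

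To place the batches, we use nested partitions of the network, whose parts at level $j$ are called \emph{$j$-cells}. A \emph{$0$-team} is a batch of $b_0$ nodes in one $0$-cell. A \emph{$j$-team} consists of ten $(j-1)$-teams and a batch of $b_j$ nodes, all disjoint and all in one $j$-cell. A $J$-team thus has one batch for every block of an epoch.

\begin{Lemma}\label{lem:team}
Let $J<\ell$, $r_j=10^jr_0>0$, $b_{j+1}\ge10b_j$, and $V(r_j)\ge4\ell^2b_j$ for $0\le j\le J$. There are nested partitions such that any two nodes of a $j$-cell are within distance $10r_j$, and every $J$-cell contains $2\ell$ disjoint $J$-teams.
\end{Lemma}
\begin{proof}See Appendix~\ref{app:team}.\end{proof}

Algorithm~\ref{alg} runs separately in each $J$-cell. It minimizes $G$, estimating $\nabla G$ by a telescoping sum whose $j$-th term is refreshed once every $h_j$ steps. The error of that term persists for a whole block, and ordinary momentum would amplify it. We therefore replace the previous iterate, in both sequences of the accelerated method, by an average of past iterates with the heavy-tailed weights
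\begin{equation}\label{eq:p}
p_i=\frac{i^{-2}}{\sum_{i'=1}^{2K}(i')^{-2}}\quad(1\le i\le2K),\qquad \tau=\sum_i ip_i\le1+\ln(2K).
\end{equation}
These weights damp every time scale, while their mean lag $\tau$ is only logarithmic.

\begin{algorithm}[t]
\caption{Multiscale Without-Replacement Accelerated SGD}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $2\ell$ disjoint $J$-teams, parameters $\theta,\eta,\lambda$, and a point $w\in\W$.
\FOR{each of the first $\ell$ teams (one epoch each)}
\STATE Set $y_t=v_t=w$ for all $t\le0$.
\FOR{$t=1,\dots,K$}
\STATE Set $\bar y_t=\sum_ip_iy_{t-i}$, $\ \bar v_t=\sum_ip_iv_{t-i}$ and $x_{0,t}=(1-\theta)\bar y_t+\theta\bar v_t$.
\STATE For $1\le j\le J$, let $x_{j,t}$ be the mean of $y_s$ over the $j$-block just before the one containing $t$.
\STATE For each $j$ such that a $j$-block starts at $t$, every node of its batch returns $\nabla G_S(x_{j,t})-\nabla G_S(x_{j+1,t})+\text{noise}$, where $S$ is the node's dataset. The second gradient is omitted if $j=J$. Let $g^{(j)}$ be the mean response. The other $g^{(j)}$ keep their values.
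\STATE Set $v_t=\Pi\big(\bar v_t-\eta\sum_{j=0}^Jg^{(j)}\big)$ and $y_t=(1-\theta)\bar y_t+\theta v_t$.
\ENDFOR
\STATE Set $w\leftarrow\frac1K\sum_{t=1}^Ky_t$.
\ENDFOR
\FOR{$i=0,\dots,\ell-1$}
\STATE Let $\lambda_i=2^{-i}\lambda$. The level-$J$ batch of an unused team returns $\nabla G^{\lambda_i}_S(w)+\text{noise}$, with mean $g$. Set $w\leftarrow\Pi(w-\lambda_ig)$.
\ENDFOR
\STATE All nodes of the $J$-cell output $w$.
\end{algorithmic}
\end{algorithm}

In the \emph{private version}, the noise is Gaussian and calibrated to sensitivity $4L/m$, so its mean squared norm is $32L^2\zeta^2$. In the \emph{quantized version}, the noise is the error of unbiased random rounding of each coordinate to a multiple of $L/(n\sqrt d)$, and we set $\zeta=1/n$ instead.

Let $K$ be the largest power of ten not exceeding $1/(450\ell^3\Phi)$. If $K<100$, every node learns alone, as described in Appendix~\ref{app:main}. Otherwise we set
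\begin{equation}\label{eq:par}
\begin{gathered}
r_j=\frac{Th_j}{150\ell^2K},\qquad \beta=\max\Big\{1,\Big\lfloor\frac1{600\ell^4K\Psi^2}\Big\rfloor\Big\},\qquad b_j=\max\{2h_j^2,\beta h_j\},\\
\chi=\frac1{K\sqrt m}+\frac{\zeta}{\sqrt{\beta K}},\qquad \theta=\frac{2\tau}K,\qquad \eta=\frac{R}{\ell KL\chi},\qquad \lambda=6000\ell^2\theta\eta.
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:main}
On every connected network and in every dimension, Algorithm~\ref{alg} uses at most $T$ rounds.

(i) The quantized version is $B$-bit with $B=O(M^3d\log(nd))$, and its excess risk is $O(\ell^5LR\,\Phi/\sqrt m)$.

(ii) The private version is $(\epsilon,\delta)$-private. For $T\ge45000\,\ell^3$, its excess risk is $O\big(\ell^5LR\,(\Phi/\sqrt m+\zeta\Psi)\big)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

For smooth losses, such as the logistic loss of \cite{jin}, gradient differences at nearby points need little noise. The same teams then give the factor $\Phi$ on the privacy term too, and no local minimization is needed.

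\begin{theorem}\label{thm:smooth}
Suppose that the losses are also $\mu$-smooth, with gradients of norm at most $L$ on $\W$. On every connected network there is an $(\epsilon,\delta)$-private $T$-round protocol that uses each sample at most once, for at most two gradients, and has excess risk
\[
O\Big(\ell^5(LR+\mu R^2)\,\Phi\,\Big(\frac1{\sqrt m}+\zeta\Big)\Big).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:smooth}.\end{proof}

\begin{Remark}
Algorithm~\ref{alg} builds on accelerated stochastic approximation \cite{lan}, minibatch proximal steps \cite{wang} and nested variance reduction \cite{snvrg}. Pulling the iterates toward one old anchor is the idea of \cite{katyusha,alacaoglu}, and the last loop is the localization of \cite{fkt}. The new ingredients are the weights (\ref{eq:p}), which make $h^2$ nodes enough for a correction that lasts $h$ steps, and the placement of the batches. Theorem~\ref{thm:smooth} combines that placement with private gradient tracking as in \cite{afkt,ztc}.
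\end{Remark}

\section{A Matching Lower Bound}\label{sec:low}
\begin{theorem}\label{thm:low}
Fix a connected network, an output node, and $m,T,B,L,R$. Let $\W$ be a ball of diameter $R$ in dimension $d\ge C(n+T)T^2\log^2(MTB)$, where $C$ is a universal constant. There is a convex $L$-Lipschitz loss such that every $B$-bit $T$-round protocol has, for some $\D$, excess risk at least
\[
\frac{LR\,\Phi^+}{1215\sqrt m}.
\]
The same holds for every $(\epsilon,\delta)$-private $T$-round protocol with $\delta\le(12MT)^{-4}$ and messages of any length, taking $B=1$ in the condition on $d$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:low}.\end{proof}

The proof hides a chain of about $T/\rho$ keys in the distribution. Each key unlocks hints about the next, but a ball of radius $\rho$ holds too few hints to identify it. The idea of a chain comes from pointer chasing \cite{nw}, which was used for local privacy in \cite{jmr}. Masking one secret by another goes back to \cite{klnrs}. Theorems~\ref{thm:main} and~\ref{thm:low} together give our main result.

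\begin{Corollary}\label{cor}
Suppose that $V^+(\rho)=O(V(\rho))$ for all $\rho$, as in every vertex-transitive network. Let $B$ be at least the value in Theorem~\ref{thm:main}(i), and let $d$ be as in Theorem~\ref{thm:low}. The minimax excess risk of $B$-bit $T$-round protocols for convex $L$-Lipschitz losses is, up to a factor $O(\log^5n)$,
\[
LR\max_{1\le\rho\le T}\frac{\rho}{T\sqrt{m\,V(\rho)}}.
\]
\end{Corollary}

\begin{Remark}
The two conditions are compatible, since $d$ needs to grow only with $\log B$. In the $B$-bit case, a single hard sample takes more than $B$ bits to describe. Long local datasets are unavoidable there, because short ones could be forwarded.
\end{Remark}

\section{Results for Specific Networks}\label{sec:ex}
\subsection{The Impact of the Topology}
\begin{table}[h]
\centering
\caption{Orders of $\Phi$ and $\Psi$, and the optimal number of rounds for risk $\widetilde O(LR/\sqrt n)$}\label{tab}
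\begin{tabular}{|l|c|c|c|}\hline
Network & $\Phi$ & $\Psi$ & Rounds\\\hline
Ring & $T^{-1/2}+M^{-1/2}$ & $T^{-1/2}+M^{-1/2}$ & $\widetilde\Theta(M)$\\
Grid or torus of fixed dimension $\ge2$ & $T^{-1}+M^{-1/2}$ & $T^{-1/2}+M^{-1/2}$ & $\widetilde\Theta(\sqrt M)$\\
Complete graph & $T^{-1}+M^{-1/2}$ & $M^{-1/2}$ & $\widetilde\Theta(\sqrt M)$\\\hline
\end{tabular}
\end{table}
\noindent Table~\ref{tab} evaluates (\ref{eq:phi}). Every network with $V(\rho)=\Omega(\min\{\rho^2,M\})$ has the rate of the complete graph. This includes hypercubes and expanders. It also includes the square grid, although its spectral gap is of order $1/M$. On that grid the entire learning task takes, up to logarithms, as long as computing one global average.

On an arbitrary connected network, $V(\rho)\ge\min\{\rho,M\}$, and $V(\rho)=M$ beyond the diameter. Hence $O(\sqrt{M\cdot\mathrm{diam}})$ rounds always give risk $\widetilde O(LR/\sqrt n)$. Global aggregation at every accelerated step takes about $\sqrt M\cdot\mathrm{diam}$ rounds.

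\subsection{The Impact of Privacy}
\noindent The benchmark for $M'$ nodes and unlimited rounds is $LR(1/\sqrt m+\zeta)/\sqrt{M'}$. It is optimal up to logarithms for the protocols and parameter ranges studied in \cite{lowy}. In $T$ rounds, at most $M'=V^+(T+1)$ nodes can influence an output. Theorem~\ref{thm:smooth} meets this benchmark on rings and square grids at every privacy level, provided that $\mu R=O(L)$. Theorem~\ref{thm:main}(ii) meets it on rings without smoothness.

On the complete graph, put $\alpha=(1/\sqrt m+\zeta)/\sqrt M$. Theorem~\ref{thm:main}(ii) gives risk $\widetilde O(LR\alpha)$ in $\widetilde O(1+1/(\alpha\sqrt m))$ rounds, and Theorem~\ref{thm:low} shows that this is optimal in high dimension. The bound of \cite{gao} for nonsmooth losses, which also allows heterogeneous data, is $\widetilde O(1/\alpha)$.

Finally, $\Psi\le\max\{T^{-1/2},M^{-1/2}\}\le M^{1/4}\Phi$ on every network. Privacy therefore leaves the rate of Theorem~\ref{thm:main}(i) unchanged whenever $\epsilon^2m\ge d\sqrt M\ln(2/\delta)$.

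\section{Conclusions and Future Works}\label{sec:con}
\noindent For i.i.d. data and convex Lipschitz losses, volume growth determines how fast a network of uniform growth can learn in high dimension, and quadratic growth is as good as full connectivity. Our private bounds are tight only in the cases described above. In particular, the optimal privacy term for nonsmooth losses on the square grid remains open. Other open problems are the rate in low dimension, the rate on networks with very uneven growth, and the reduction of our logarithmic factors and message lengths, which we have not optimized.

\appendices
\section{Proof of Lemma~\ref{lem:env}}\label{app:env}
Let $u,u'$ be the minimizers for datasets that differ in one sample. Both objectives are $(1/\lambda)$-strongly convex, and their difference is $(2L/m)$-Lipschitz. Adding the two strong convexity inequalities gives $\|u-u'\|^2/\lambda\le(2L/m)\|u-u'\|$, so $\|u-u'\|\le2\lambda L/m$. This is the sensitivity bound, and the Efron--Stein inequality gives the variance bound. For $w\in\W$, strong convexity gives $F_S(u)+\|u-w\|^2/\lambda\le F_S(w)$, so $\|u-w\|\le\lambda L$.

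Exchanging a sample with an independent copy gives $\E[F(u_S)-F_S(u_S)]\le L\cdot2\lambda L/m$. Since $F_S(u_S)\le G_S(w)$, the first inequality of (b) follows. For the second, insert $u$ in the minimum and average over $S$. Part (c) holds for each convex $(1/\lambda)$-smooth function $G_S$ with its own Bregman divergence \cite[Thm.~2.1.5]{nesterov}, and we average over $S$.\hfill$\square$

\section{Proof of Lemma~\ref{lem:team}}\label{app:team}
The partitions are the usual dyadic cubes of a metric space \cite{christ}. Start from singletons at level $-1$, and suppose that the $(j-1)$-cells have diameter at most $r_j$ in the network metric. Take a maximal set of centers with pairwise distances at least $4r_j$. Assign each $(j-1)$-cell to a center nearest to it, and merge the cells assigned to the same center.

A $(j-1)$-cell with a node at distance less than $r_j$ from a center lies entirely at distance less than $2r_j$ from it, and is therefore assigned to it. So each $j$-cell has at least $V(r_j)$ nodes. Every node is within $5r_j$ of its assigned center, so the diameter is at most $10r_j=r_{j+1}$, as the induction requires.

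A $j$-team has at most $(j+1)b_j\le\ell b_j$ nodes, which is at most a fraction $1/(4\ell)$ of any $j$-cell. We claim that a $j$-cell in which a fraction at least $(j+1)/(4\ell)$ of the nodes is unused contains a $j$-team of unused nodes. For $j=0$ this is clear. For $j>0$, the unused fraction stays at least $j/(4\ell)$ while the team is being assembled. By averaging, some $(j-1)$-cell inside has at least that unused fraction, and it supplies a $(j-1)$-team by induction. Do this ten times, and then take any $b_j$ unused nodes of the cell.

Removing fewer than $2\ell$ teams from a $J$-cell leaves at least half of it unused. The claim can therefore be applied $2\ell$ times.\hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\subsection{Parameters, Rounds, Bits and Privacy}
If $K<100$, then $\Phi>1/(45000\ell^3)$, and the nodes send nothing. For (i), one pass of local SGD has risk $O(LR/\sqrt m)$, which suffices. For (ii), each node runs the private algorithm of \cite{bftt}, whose risk is $O(LR(1/\sqrt m+\zeta))$. The assumption on $T$ gives $\Phi>1/T$. The maximum defining $\Phi$ is then attained at some $\rho\ge2$, so $\Psi\ge\Phi$ and the bound follows.

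Now let $K\ge100$. Then $\theta\le1/2$. Also $K\le\sqrt M$, so $J<\ell$ and $\tau=O(\ell)$. We have $2\le2\ell T\Phi\le r_j\le T$. Since $V(r_j)=V(\lceil r_j\rceil)$, (\ref{eq:phi}) gives
\[
V(r_j)\ge\Big(\frac{r_j}{T\Phi}\Big)^2\ge9\ell^2h_j^2,\qquad V(r_j)\ge\frac{r_j}{T\Psi^2}=\frac{h_j}{150\ell^2K\Psi^2}.
\]
Thus $V(r_j)\ge4\ell^2b_j$, and Lemma~\ref{lem:team} applies.

During step $t$, the token is at a node of that step's level-$0$ batch. Let $j$ be the highest level at which a block starts at $t$. The token arrives by moving within a cell of level $\min\{j+1,J\}$, which takes at most $100r_j$ rounds. It then consults the new batches in parallel, in at most $20r_j$ rounds. There are $K/h_j$ blocks of level $j$, so an epoch takes at most $120\ell r_J$ rounds. Including the last loop and the delivery of the output, the total is at most $150\ell^2r_J=T$.

The state is a deterministic function of the earlier responses, so each message can simply list them. In the quantized version there are at most $M$ responses, each of $O(d\log(nd))$ bits by Lemma~\ref{lem:env}(a). There are at most $M$ steps over all cells, and in each a node sends $O(M)$ messages according to a fixed schedule. This proves the bound on $B$.

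A node uses its data for a single response, whose sensitivity is at most $4L/m$ at any query points. Everything else that it sends or outputs is post-processing. This proves privacy.

\subsection{One Step}
In both versions the noise is conditionally centered, independent across nodes, and of mean squared norm at most $32L^2\zeta^2$. Let $w^\circ$ minimize $G$ over $\W$. Within an epoch, define the nonnegative quantities
\[
\Delta_t=G(y_t)-G(w^\circ),\quad e_t=\|v_t-w^\circ\|^2,\quad A_t=\sum_ip_iD(y_{t-i},x_{0,t}),\quad C_t=\sum_ip_i\|v_t-v_{t-i}\|^2.
\]
The linearization of $G$ at $x_{0,t}$ equals $G(y_{t-i})-D(y_{t-i},x_{0,t})$ at $y_{t-i}$, and it is at most $G(w^\circ)$ at $w^\circ$. Moreover, $\|y_t-x_{0,t}\|^2=\theta^2\|v_t-\bar v_t\|^2\le\theta^2C_t$. Smoothness therefore gives
\begin{equation}\label{eq:a}
\Delta_t\le(1-\theta)\Big(\sum_ip_i\Delta_{t-i}-A_t\Big)+\theta\langle\nabla G(x_{0,t}),v_t-w^\circ\rangle+\frac{\theta^2}{2\lambda}C_t.
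\end{equation}
Let $g_t$ be the value of $\sum_jg^{(j)}$ at step $t$. By the optimality condition of the projection,
\begin{equation}\label{eq:b}
\langle g_t,v_t-w^\circ\rangle\le\frac1\eta\langle\bar v_t-v_t,v_t-w^\circ\rangle=\frac1{2\eta}\Big(\sum_ip_ie_{t-i}-e_t-C_t\Big).
\end{equation}

Put $\xi_{j,t}=\nabla G(x_{j,t})-\nabla G(x_{j+1,t})-g^{(j)}$, omitting the second gradient for $j=J$. Then $\nabla G(x_{0,t})-g_t=\sum_j\xi_{j,t}$. The points $x_{j,t}$ and $x_{j+1,t}$ are constant over the $j$-block of $t$ and are known when it starts. Its batch has not been used before, so $\xi_{j,t}$ is centered given all earlier blocks. Let $\tilde v_{j,t}$ be the mean of $v_s$ over the preceding $j$-block. It follows that
\begin{equation}\label{eq:c}
\E\langle\xi_{j,t},v_t-w^\circ\rangle=\E\langle\xi_{j,t},v_t-\tilde v_{j,t}\rangle.
\end{equation}

Each $s$ in the preceding $j$-block has $1\le t-s<2h_j$, and so $p_{t-s}\ge1/(8h_j^2)$. By convexity, for all $0\le j\le J$,
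\begin{equation}\label{eq:d}
\|v_t-\tilde v_{j,t}\|^2\le8h_jC_t,\qquad D(x_{j,t},x_{0,t})\le8h_jA_t.
\end{equation}
For $j<J$, compare both points with $x_{0,t}$ in Lemma~\ref{lem:env}(c). For every realization of the iterates and an independent $S$,
\[
\E_S\|\nabla G_S(x_{j,t})-\nabla G_S(x_{j+1,t})\|^2\le\frac4\lambda\cdot8(h_j+h_{j+1})A_t=\frac{352h_j}{\lambda}A_t.
\]
A batch averages $b_j\ge\max\{h_j^2,\beta h_j\}$ conditionally independent responses. Using Lemma~\ref{lem:env}(a) at the top level, we obtain
\[
h_j\E\|\xi_{j,t}\|^2\le\frac{352}\lambda\E A_t+\frac{32L^2\zeta^2}\beta\quad(j<J),\qquad
h_J\E\|\xi_{J,t}\|^2\le\frac{2L^2}{mK}+\frac{32L^2\zeta^2}\beta.
\]
By (\ref{eq:d}) and Young's inequality, $\langle\xi_{j,t},v_t-\tilde v_{j,t}\rangle\le C_t/(4\eta\ell)+8\eta\ell h_j\|\xi_{j,t}\|^2$. Summing over the at most $\ell$ levels and using (\ref{eq:c}),
\begin{equation}\label{eq:e}
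\E\langle\nabla G(x_{0,t})-g_t,v_t-w^\circ\rangle\le\frac{\E C_t}{4\eta}+\frac{2816\eta\ell^2}{\lambda}\E A_t+\eta Z,\qquad Z=\frac{16\ell L^2}{mK}+\frac{256\ell^2L^2\zeta^2}\beta.
\end{equation}
Insert (\ref{eq:b}) and (\ref{eq:e}) in (\ref{eq:a}). Since $\lambda=6000\ell^2\theta\eta$ and $\theta\le1/2$, the coefficients of $\E A_t$ and $\E C_t$ are negative. Dropping these terms gives
\begin{equation}\label{eq:f}
\E\Big[\Delta_t+\frac\theta{2\eta}e_t\Big]\le\sum_ip_i\,\E\Big[(1-\theta)\Delta_{t-i}+\frac\theta{2\eta}e_{t-i}\Big]+\theta\eta Z.
\end{equation}

\subsection{The Epochs and the Last Loop}
If $X_t\ge0$ and $X_t=X_0$ for $t\le0$, then $\sum_{t=1}^K\sum_ip_iX_{t-i}\le\tau X_0+\sum_{t=1}^KX_t$. Sum (\ref{eq:f}) over $t$ and divide by $\theta K=2\tau$:
\[
\frac1K\sum_{t=1}^K\E\Delta_t\le\frac12\E\Delta_0+\frac{\tau R^2}{2\eta K}+\eta Z.
\]
By convexity, this bounds the expected gap at the start of the next epoch. The first gap is at most $LR$ by Lemma~\ref{lem:env}(a), and $G(w^\circ)\le\min_\W F$ by Lemma~\ref{lem:env}(b). Hence the point $w_0$ reached after $\ell$ epochs satisfies
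\[
\E G(w_0)-\min_\W F\le\frac{LR}n+\frac{\tau R^2}{\eta K}+2\eta Z.
\]

Let $w_1,\dots,w_\ell$ be the iterates of the last loop. Let $\bar u_i\in\W$ be the mean of the minimizers $u_S(w_i)$, with parameter $\lambda_i$, over the batch of step $i$. Then $w_{i+1}$ is the projection of $\bar u_i$ minus $\lambda_i$ times the mean noise. Thus $\E\|w_{i+1}-\bar u_i\|^2\le\lambda_i^2\nu^2$, where $\nu^2=32L^2\zeta^2/(\beta K)$. Convexity and Lemma~\ref{lem:env}(b) give
\[
\E F(\bar u_0)\le\E G(w_0)+\frac{2\lambda L^2}m,\qquad \E F(\bar u_{i+1})\le\E F(\bar u_i)+\lambda_i\nu^2+\frac{2\lambda_{i+1}L^2}m.
\]
Also $\E F(w_\ell)-\E F(\bar u_{\ell-1})\le L\lambda_{\ell-1}\nu\le\lambda(\nu^2+L^2/m)$. The excess risk is therefore at most
\[
\frac{LR}n+\frac{\tau R^2}{\eta K}+2\eta Z+3\lambda\nu^2+\frac{5\lambda L^2}m
=\frac{LR}n+O\Big(\frac{\ell R^2}{\eta K}+\ell^3\eta KL^2\chi^2\Big)=O(\ell^2LR\chi).
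\]
Finally, $1/K=O(\ell^3\Phi)$ and $1/\sqrt{\beta K}=O(\ell^2\Psi)$, which proves (ii). In the quantized version $\zeta\Psi\le1/n\le\Phi/\sqrt m$, which proves (i).\hfill$\square$

\section{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}
If $K<100$, the local private algorithm used in Appendix~\ref{app:main} already has the claimed risk. Otherwise put $\gamma=\ell/(Km)$. If $\gamma>1$, the trivial bound $LR$ suffices. In the remaining case, take one $J$-team in each $J$-cell, with the parameters (\ref{eq:par}), and move the token as in one epoch. Each of the $K$ steps now consists of $m$ Frank--Wolfe updates
\[
w_{s+1}=(1-\gamma)w_s+\gamma\arg\min_{u\in\W}\langle g_s,u\rangle,
\]
performed by the node that holds the token. The output is $w_{Km}$. Each update moves the iterate by at most $\gamma R$.

Let $x_j$ be the iterate at the start of the current $j$-block. When that block starts, the nodes of its batch return $\nabla F_S(x_j)-\nabla F_S(x_{j+1})$, or $\nabla F_S(x_J)$ if $j=J$. They add Gaussian noise for sensitivity $2\mu\|x_j-x_{j+1}\|/m$, or $2L/m$ if $j=J$. The token holder does not respond, which leaves at least $h_j^2$ responses. Since $\|x_j-x_{j+1}\|\le10\ell Rh_j/K$, the mean response at level $j<J$ has root mean square error at most $10\ell\mu R(1/\sqrt m+3\zeta)/K$. At level $J$ the bound is $L(1/\sqrt m+3\zeta)/K$. The sum of these means estimates $\nabla F(x_0)$.

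To obtain $g_s$, the holder adds an estimate of $\nabla F(w_s)-\nabla F(x_0)$. After each update it takes an unused sample $z$ and forms the increment $\nabla f(w_s,z)-\nabla f(w_{s-1},z)$, of norm at most $\mu\gamma R$. It computes the prefix sums of its increments by the binary tree mechanism \cite{dnpr}. That is, each completed dyadic sum receives Gaussian noise for sensitivity $2\mu\gamma R$ with the variance multiplied by $\ell$, and a prefix is assembled from at most $\ell$ noisy sums.

Every sample lies in at most $\ell$ dyadic sums, and the iterates depend on the holder's data only through the noisy sums. Hence the holder is private, as are the responding nodes. The holder's sampling errors form a martingale, with root mean square at most $\mu\gamma R\sqrt m$. The noise in a prefix has root mean square at most $3\ell\mu\gamma Rm\zeta$. Altogether,
\[
\max_s\E\|g_s-\nabla F(w_s)\|=O\Big(\frac{L+\ell^2\mu R}K\Big(\frac1{\sqrt m}+\zeta\Big)\Big).
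\]
Write $\Delta_s=F(w_s)-\min_\W F$. Smoothness, the choice of the update and convexity give
\[
\Delta_{s+1}\le(1-\gamma)\Delta_s+\gamma R\|g_s-\nabla F(w_s)\|+\mu\gamma^2R^2/2.
\]
Therefore $\E\Delta_{Km}\le e^{-\ell}LR+R\max_s\E\|g_s-\nabla F(w_s)\|+\mu\gamma R^2/2$. The claim follows from $1/K=O(\ell^3\Phi)$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:low}}\label{app:low}
Notation introduced in this appendix is local to it. We write sums over messages. The sample space below is finite, so for general messages one may use densities with respect to the sum of the finitely many laws involved. Let $\rho$ attain the maximum in $\Phi^+$, and set
\[
k=\lceil T/\rho\rceil+1,\quad \pi=\frac1{320\,mV^+(\rho)},\quad U=32M^2k^2B,\quad s=\lceil32\ln U\rceil,\quad N=\lceil e^{s/8}\rceil,\quad q=\Big\lceil\frac1{\pi ks}\Big\rceil.
\]
In the private case $B=1$, and $\delta\le U^{-2}$ because $k\le2T$.

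\subsection{The Instance}
Choose a set $\mathcal K\subset\{\pm1\}^s$ of $N$ \emph{keys} with pairwise Hamming distance at least $s/4$. A greedy choice works, since a Hamming ball of radius $s/4$ has measure at most $e^{-s/8}$. Put $\kappa=1/(32k)$, and choose unit vectors $\omega_a\in\mathbb R^{s/\kappa^2}$, $a\in\mathcal K$, with $|\langle\omega_a,\omega_{a'}\rangle|\le\kappa$ for $a\ne a'$. Normalized random sign vectors work, since they fail with probability at most $N^2e^{-s/2}<1$.

A \emph{secret} $\mathbf a$ consists of $q$ chains of keys $(a^\alpha_0,\dots,a^\alpha_k)$, $\alpha\in[q]$, where every $a_0^\alpha$ is one fixed public key. We draw the other keys independently and uniformly. A \emph{slot} is a triple $\sigma=(\alpha,j,i)\in[q]\times[k]\times[s]$, and it belongs to \emph{link} $j$ of chain $\alpha$. There are $H=qks$ slots.

A sample $z$ consists of a set $I$ of slots and a table $\phi_\sigma:\mathcal K\to\{\pm1\}$ for each $\sigma\in I$. Under $\D_{\mathbf a}$, each slot enters $I$ independently with probability $\pi$. The tables are independent and \emph{planted}, which means uniform subject to
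\begin{equation}\label{eq:plant}
\phi_{(\alpha,j,i)}(a^\alpha_{j-1})=a^\alpha_j(i).
\end{equation}
We call a uniform table \emph{blank}. A planted table has density at most $2$ with respect to a blank one.

With orthonormal vectors $e_{\sigma,\pm1}$, embed each secret $\mathbf b$ as the unit vector
\[
\Gamma(\mathbf b)=\frac1{\sqrt H}\sum_{\sigma=(\alpha,j,i)}e_{\sigma,\,b^\alpha_j(i)}\otimes\omega_{b^\alpha_{j-1}}.
\]
The dimension is $2Hs/\kappa^2=O((n+Ts)T^2s)$, which is at most $d$. By rescaling, assume that $L=1$ and that $\W$ is the unit ball, so $R=2$. Let $\mathcal C$ be the convex hull of all $\Gamma(\mathbf b)$. Let $\mathcal C_z$ be the hull of those $\Gamma(\mathbf b)$ for which $\mathbf b$ satisfies (\ref{eq:plant}) for all tables of $z$, or $\mathcal C_z=\mathcal C$ if there are none. Define
\[
f(w,z)=\operatorname{dist}(w,\mathcal C_z).
\]
This loss is convex and $1$-Lipschitz. Under $\D_{\mathbf a}$ it vanishes at $\Gamma(\mathbf a)$, so $\min_\W F=0$.

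\subsection{An Unknown Table Entry Is Not Revealed}
\begin{Lemma}\label{lem:hide}
Let $Y$ consist of $c$ independent blank tables, and fix $y\in\{\pm1\}^c$. Let $Y_a$ be $Y$ conditioned on its vector $Y(a)$ of values at $a$ being $y$. Let $\mathcal A$ be a randomized map. If $\mathcal A$ has at most $2^B$ outputs, put $\xi=\sqrt{B/N}$. If instead its outputs on any two inputs satisfy the privacy inequality with parameters $(c,ce^c\delta)$, put $\xi=N^{-1/2}+\delta$. Then the output laws satisfy
\[
\frac1N\sum_{a\in\mathcal K}\|\mathcal A(Y_a)-\mathcal A(Y)\|_1\le6^c\xi.
\]
\end{Lemma}
\begin{proof}
We may assume $c\ge1$. In the first case, the vectors $Y(a)$ are independent, so their mutual informations $I_a$ with $\mathcal A(Y)$ sum to at most $B\ln2$. The event $Y(a)=y$ has probability $2^{-c}$, so $\mathrm{KL}(\mathcal A(Y_a)\,\|\,\mathcal A(Y))\le2^cI_a$. By the inequalities of Pinsker and Jensen, the average is at most $\sqrt{2^{c+1}B\ln2/N}\le6^c\xi$.

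In the second case, let $p(o|Y)$ be the output law, $\bar p(o)=\E_Yp(o|Y)$ and $p'=\min\{p,e^c\bar p\}$. Averaging the privacy inequality over the second input gives $\sum_o(p-p')\le ce^c\delta$ for every $Y$. Let $g_a$ be the density of $Y_a$. The functions $g_a-1$ are orthogonal, with $\E(g_a-1)^2\le2^c$ and $\E|g_a-1|\le2$. By Bessel's inequality, for each $o$,
\[
\sum_a\big(\E_Y[(g_a-1)p']\big)^2\le2^c\,\E_Y(p')^2\le(2e)^c\,\bar p(o)^2.
\]
Hence the average over $a$ of $\sum_o|\E_Y[(g_a-1)p]|$ is at most $(2e)^{c/2}N^{-1/2}+2ce^c\delta\le6^c\xi$.
\end{proof}

\subsection{The Network Advances by One Link in $\rho$ Rounds}
\begin{Lemma}\label{lem:guess}
For each $\alpha$, any guess computed from the transcript and from the data and coins of the output node equals $a^\alpha_k$ with probability at most $1/4$.
\end{Lemma}
\begin{proof}
Condition on the keys of the other chains, and drop the index $\alpha$. Let $\D^{(j)}$ be $\D_{\mathbf a}$ with the tables of links $j+1,\dots,k$ of this chain made blank. It depends only on $a_1,\dots,a_j$, and $\D^{(k)}=\D_{\mathbf a}$. If $c$ counts the tables of at most two given links held by at most $V^+(\rho)$ given nodes, then
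\begin{equation}\label{eq:Lam}
\E\,6^c\le(1+5\pi)^{2smV^+(\rho)}\le\Lambda:=e^{s/32}.
\end{equation}

For a partial transcript $\mathbf t$, let $p_u^{(j)}(\mathbf t)$ be the probability that node $u$, with data from $\D^{(j)}$, sends its messages in $\mathbf t$ when it is fed its incoming messages in $\mathbf t$. Given the keys, the probability of a transcript is the product of these factors over the nodes. Given also the transcript, the data and coins of different nodes are independent. The conditional law at a node depends only on the transcript and on that node's own data distribution.

Split the execution into $k-1$ phases of $\rho$ rounds, adding silent rounds if necessary. Say that $u$ \emph{fails in phase $j$} if the transcript at the end of that phase satisfies
\[
p_u^{(j)}(\mathbf t)<\Big(1-\frac1{2M}\Big)p_u^{(k)}(\mathbf t).
\]
If no node fails in phase $j$, then for every set $\mathcal U$ of nodes,
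\begin{equation}\label{eq:good}
\prod_{u\in\mathcal U}p_u^{(k)}(\mathbf t)\le2\prod_{u\in\mathcal U}p_u^{(j)}(\mathbf t).
\end{equation}
By convention nobody fails in phase $0$, where the transcript is empty.

\emph{Step 1: restriction to a ball.} Fix $u$ and $j\ge1$, and let $\mathcal B$ be the set of nodes at distance less than $\rho$ from $u$. For $j\le l\le k$, consider the execution in which $u$ has data from $\D^{(l)}$, the rest of $\mathcal B$ has data from $\D^{(k)}$, and all other nodes have data from $\D^{(j-1)}$. Let $Q_l$ be the law of its transcript through phase $j$, given the keys.

Take a transcript through phase $j-1$ with no failure in that phase. By (\ref{eq:good}), its true probability is at most twice its probability under $Q_k$. Given this transcript, the data and coins in $\mathcal B$ have the same law in both executions. They determine everything that $u$ sends in phase $j$, and everything that it receives before the last round of that phase. So they determine whether $u$ fails. Moreover, $Q_j(\mathbf t)/Q_k(\mathbf t)=p_u^{(j)}(\mathbf t)/p_u^{(k)}(\mathbf t)$. Therefore, given the keys,
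\begin{equation}\label{eq:fail}
\Pr[\text{no failure in phase }j-1,\ u\text{ fails in phase }j]\le2Q_k(u\text{ fails})\le2M\|Q_k-Q_j\|_1.
\end{equation}

\emph{Step 2: one link at a time.} Let $j\le l<k$. Fix all keys except $a_l$, all slot sets, and the coins of all nodes other than $u$. Fix also all tables, except those of links $l$ and $l+1$ held in $\mathcal B$. These fixed objects are independent of $a_l$, and they have the same law in the executions defining $Q_l$ and $Q_{l+1}$.

Let $Y$ be the $c_Y$ tables of link $l+1$ held by $u$, and let $X$ be the other $c_X$ unfixed tables. The two executions differ only in whether $Y$ is blank or planted at $a_l$. Once $X$ is fixed too, the other nodes behave deterministically, and the transcript is a function of the messages of $u$. It is thus the output $\mathcal A_X(Y)$ of a map that does not depend on $a_l$. This map satisfies the hypothesis of Lemma~\ref{lem:hide}, using group privacy in the private case. The law of $X$ depends on $a_l$, but its density with respect to blank tables is at most $2^{c_X}$. Hence, by Lemma~\ref{lem:hide} and (\ref{eq:Lam}),
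\[
\E\|Q_{l+1}-Q_l\|_1\le\E\Big[2^{c_X}\,\E_{X\text{ blank}}\frac1N\sum_a\|\mathcal A_X(Y_a)-\mathcal A_X(Y)\|_1\Big]\le\Lambda\xi.
\]
Insert this in (\ref{eq:fail}), and sum over $u$ and $j$. The probability of any failure is at most $2M^2k^2\Lambda\xi$.

\emph{Step 3: the last key.} If nobody fails in phase $k-1$, apply (\ref{eq:good}) to all nodes except the output node. The data of that node have density at most $2^c$ with respect to their law under $\D^{(k-1)}$, where $c$ counts its tables of link $k$. When all data come from $\D^{(k-1)}$, the entire execution is independent of $a_k$. So the probability of a correct guess without a failure is at most $2\E[2^c]/N\le2\Lambda/N$.

The parameters give $\Lambda N^{-1/2}\le1/U$ and $\Lambda\le2U$. Thus $\Lambda\xi\le3/(32M^2k^2)$ in both cases, and $2\Lambda/N\le1/16$. The guess is correct with probability at most $3/16+1/16$.
\end{proof}

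\subsection{An Accurate Model Reveals the Last Keys}
Let $w$ be the projection of the output onto $\mathcal C$. Since $\mathcal C_z\subset\mathcal C$, this does not increase any loss. By a fixed measurable rule, write $w=\E_{\mathbf b\sim\nu}\Gamma(\mathbf b)$ for a distribution $\nu$ on secrets. Drawing $\mathbf b$ from $\nu$ is a way of guessing, so Lemma~\ref{lem:guess} gives $\E\,\nu(b^\alpha_k\ne a^\alpha_k)\ge3/4$ for each $\alpha$.

For $\sigma=(\alpha,j,i)$, let $\psi_\sigma=e_{\sigma,-a^\alpha_j(i)}\otimes\omega_{a^\alpha_{j-1}}$. These vectors are orthonormal, and
\begin{equation}\label{eq:test}
\sqrt H\,\langle\psi_\sigma,\Gamma(\mathbf b)\rangle=\mathbf 1[b^\alpha_j(i)\ne a^\alpha_j(i)]\,\langle\omega_{a^\alpha_{j-1}},\omega_{b^\alpha_{j-1}}\rangle.
\end{equation}
Let $z\sim\D_{\mathbf a}$ and $\sigma\in I$, and let $\mathbf b$ be consistent with $z$. If $b^\alpha_{j-1}=a^\alpha_{j-1}$, then (\ref{eq:plant}) makes (\ref{eq:test}) vanish. Otherwise (\ref{eq:test}) is at most $\kappa$. Thus $\langle\psi_\sigma,\cdot\rangle\le\kappa/\sqrt H$ on $\mathcal C_z$. Putting $\gamma_\sigma=(\langle\psi_\sigma,w\rangle-\kappa/\sqrt H)_+$, we get, for nonempty $I$,
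\[
f(w,z)\ge\Big(\sum_{\sigma\in I}\gamma_\sigma^2\Big)^{1/2}\ge\frac1{\sqrt{|I|}}\sum_{\sigma\in I}\gamma_\sigma.
\]
Given $\sigma\in I$, the mean of $|I|$ is at most $1+\pi H\le2\pi H$. By Jensen's inequality,
\begin{equation}\label{eq:risk}
F(w)\ge\sqrt{\frac\pi{2H}}\sum_\sigma\gamma_\sigma.
\end{equation}

Equation (\ref{eq:test}) also gives $\sqrt H\gamma_\sigma\ge\nu\big(b^\alpha_{j-1}=a^\alpha_{j-1},\ b^\alpha_j(i)\ne a^\alpha_j(i)\big)-2\kappa$. A chain that ends at a wrong key has a first wrong key, and that key differs from the true one in at least $s/4$ coordinates. Summing over the slots,
\[
\sqrt H\;\E\sum_\sigma\gamma_\sigma\ge\frac s4\sum_\alpha\E\,\nu(b^\alpha_k\ne a^\alpha_k)-2\kappa H\ge\frac{3qs}{16}-\frac{qs}{16}=\frac H{8k}.
\]
By (\ref{eq:risk}), $\E F(w)\ge\sqrt{\pi/2}/(8k)$ on average over $\mathbf a$, and hence for some $\mathbf a$. Undoing the rescaling multiplies this by $LR/2$. Since $k\le3T/\rho$ and $48\sqrt{640}<1215$, the excess risk is at least $LR\rho/\big(1215\,T\sqrt{mV^+(\rho)}\big)$.\hfill$\square$

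\end{document}
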